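# Metastability in Recursively Trained Diffusion Models: Spectral Threshold and Lifetime of the Collapse Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model retrained on a mixture of real data and its own samples converges to an explicit collapse distribution, provided that scores are exact and the reverse SDE starts from the exact terminal marginal. Actual samplers start from a standard Gaussian. We ask how long the collapse distribution survives this replacement. For high-dimensional data with a logarithmic Sobolev inequality and bounded posterior covariances, and truncation times $e^{-T}\ll t_0\ll1$, we find a sharp transition. Let $\alpha$ be the fresh-data proportion, $T$ the horizon, and $c_{\mathbf n}$ the Hermite moments of the data. If $(1-\alpha)\sum_{\mathbf n}e^{-|\mathbf n|T}c_{\mathbf n}^2$ has a limit at most one, the model stays at the collapse distribution forever, up to vanishing total variation. If the limit exceeds one, the collapse distribution is only metastable. The model reaches it, remains indistinguishable from it for $(a^\star+o(1))/t_0$ generations, and then leaves abruptly. A positive fraction of its output subsequently turns into Gaussian noise. We compute $a^\star$ and the whole trajectory on this time scale. Reducing $t_0$ delays the transition but leaves the final noise fraction unchanged. Two further results hold for arbitrary data in every dimension.

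## 1 Introduction

Generative models retrained on their own samples can drift away from the data, an effect known as *model collapse* [3, 4]. Mixing in real data stabilizes the loop under suitable conditions [5], and for diffusion models the errors of successive rounds have been bounded in [2, 6]. Khelifa, Turner and Venkataramanan [1] identified the limit itself. With exact scores, a fresh-data proportion $\alpha$, and a reverse SDE stopped at time $t_0>0$, the models converge geometrically to the *collapse distribution*
$$
p_\infty^\star=p_\infty^\star[\alpha]=\sum_{k\ge1}\alpha(1-\alpha)^{k-1}\,\mathcal U_{kt_0}p_{\rm data},\tag{1}
$$
where $\mathcal U_t$ is Ornstein–Uhlenbeck (OU) smoothing. This result assumes that the reverse SDE starts from the exact time-$T$ marginal of the training distribution, which a sampler does not have.

**Setting.** We keep the recursion of [1]. Fix $\alpha\in(0,1)$ and $0<t_0<T$, and let $\hat p^0=p_{\rm data}$. Generation $i$ is trained on
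$$
q_i=\alpha\,p_{\rm data}+(1-\alpha)\,\hat p^i .\tag{2}
$$
The next model $\hat p^{i+1}$ is the law at time $t_0$ of the exact reverse SDE for $q_i$, started at time $T$ from $\gamma=\mathcal N(0,\mathbf I_d)$. We study the following question.

> *Suppose that the Gaussian start has no detectable effect on a model trained on the data. Does the recursion then stay at $p_\infty^\star$? If not, how long does it stay, and where does it go?*

**Sources of error.** Two errors are present, truncation and initialization. The second is neglected in [2]. In [1] it is absorbed into abstract one-step errors, which yields a Wasserstein ball around $p^\star_\infty$. For a single model, it is known to practitioners as signal leakage at the terminal time [7].

Without truncation, our recursion is the EM-type iteration of Lu, Yu and Lo [8], with $\gamma$ in the role of the corrupted data, and it decreases a convex objective. With truncation it is a smoothed EM iteration in the sense of [9], and that variational argument no longer applies. The transition we find needs both errors. With exact initialization the limit is (1), and without truncation the model never leaves the support of the data.

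The competition between selection and fresh input is analogous to that in Kingman's house-of-cards model [10]. Here the types also age, and their fitness depends on the population. The transition occurs across generations, unlike the transitions within one sampling trajectory studied in [11].

**Contributions.**

- **Age structure.** In high dimension, every iterate is close to a mixture of the same smoothed copies of the data as in (1), but with different weights. The weights follow an explicit nonlinear recursion, with a per-step error that vanishes uniformly over all generations (Theorem 3.1).
- **Spectral threshold and lifetime.** We give a necessary and sufficient condition, in terms of the Hermite moments of the data, for $p_\infty^\star$ to persist. When it fails, we compute the lifetime of $p_\infty^\star$, show that the exit is a jump, and identify the subsequent trajectory (Theorem 4.1).
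- **Arbitrary data.** Every fixed point obeys a constraint with the same critical constant (Proposition 5.1). If the terminal marginal of the data has sufficiently small overlap with $\gamma$, almost the whole output becomes noise (Theorem 5.2).

**Organization.** Section 2 gives the exact recursion and the assumptions. Section 3 reduces the recursion to a dynamics on ages, and Section 4 solves it. Section 5 removes the regularity assumptions. Proofs are in the appendices.

**Notation.** We write $p=p_{\rm data}$, $p_s=\mathcal U_sp$ and $p_\infty=\gamma$. An absolutely continuous measure is identified with its density. We write $\mathrm{TV}$ for total variation distance, $\mathcal W_2$ for Wasserstein-2 distance, and $D(\nu\|\mu)=\log(1+\chi^2(\nu\|\mu))$ for Rényi divergence of order two. Constants $C,c>0$ do not depend on the dimension or the generation.

## 2 Background

**Forward diffusion.** The forward process is $d\mathbf X_t=-\frac12\mathbf X_t\,dt+d\mathbf B_t$. Its semigroup is $P_t\varphi(\mathbf x)=\mathbb E\,\varphi(e^{-t/2}\mathbf x+\sqrt{1-e^{-t}}\,\mathbf Z)$ with $\mathbf Z\sim\gamma$. It acts on measures by $\int\varphi\,d\,\mathcal U_t\mu=\int P_t\varphi\,d\mu$.

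**Reverse-time generation from the Gaussian prior.** Let $\mathbf X_0\sim q_i$. The exact reverse SDE started at $\mathbf y$ samples the law of $\mathbf X_{t_0}$ given $\mathbf X_T=\mathbf y$ [12]. Averaging Bayes' formula over $\mathbf y\sim\gamma$ gives
$$
\hat p^{i+1}=w_i\cdot\mathcal U_{t_0}q_i,\qquad w_i=P_{T-t_0}\,g_i,\qquad g_i=\frac{\gamma}{\mathcal U_Tq_i}.\tag{3}
$$
Replacing $w_i$ by $1$ gives the linear recursion of [1].

**Leak profile.** Let $(H_{\mathbf n})$ be the orthonormal Hermite basis of $L^2(\gamma)$, and let $c_{\mathbf n}=\mathbb E_pH_{\mathbf n}$. The information about the data that remains at time $T+s$ is measured by
$$
\Lambda_d(s)=D(p_{T+s}\|\gamma)=\log\sum_{\mathbf n\in\mathbb N^d}e^{-|\mathbf n|(T+s)}c_{\mathbf n}^2 .\tag{4}
$$

**Regularity conditions.** In Sections 3 and 4, $\alpha$ is fixed and $d\to\infty$, with $p$, $T$ and $t_0$ depending on $d$. We assume the following for a constant $K\ge1$.

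- **(A1)** $\mathbb E_p\|\mathbf X\|^2\le Kd$, and $p$ satisfies the logarithmic Sobolev inequality $\mathrm{LSI}(K)$, namely $\mathrm{Ent}_p(\varphi^2)\le2K\int\|\nabla\varphi\|^2dp$.
- **(A2)** For $\mathbf X_0\sim p$, all $t\ge T$ and all $\mathbf y$, $\ \mathrm{Cov}(\mathbf X_0\mid\mathbf X_t=\mathbf y)\preceq K\mathbf I_d$.
- **(A3)** $t_0\to0$ and $t_0e^{T}\to\infty$.
- **(A4)** $\Lambda_d(-1)\le K$, and $\Lambda_d(s)$ converges to a limit $\Lambda(s)$ for every $s\ge0$.

Conditions (A1) and (A2) hold for uniformly strongly log-concave data with second moment $O(d)$, by the Bakry–Émery and Brascamp–Lieb inequalities. They also hold for products of a fixed density bounded above and below on a compact interval [13]. Condition (A4) says that the leak is bounded. Its second part always holds along a subsequence.

## 3 Age Structure of the Recursion

The index $k$ in (1) counts the rounds since a sample's ancestor entered as real data. The same bookkeeping applies to (3).

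**Cohorts.** Put $\nu_{i,0}=p$ for all $i$, $\pi_{0,0}=1$, and $\pi_{i,0}=\alpha$ for $i\ge1$. For $0\le k\le i$ define
$$
Z_{i,k}=\int w_i\,d\,\mathcal U_{t_0}\nu_{i,k},\qquad
\nu_{i+1,k+1}=\frac{w_i\cdot\mathcal U_{t_0}\nu_{i,k}}{Z_{i,k}},\qquad
\pi_{i+1,k+1}=(1-\alpha)Z_{i,k}\,\pi_{i,k}.\tag{5}
$$
By induction, $q_i=\sum_{k\le i}\pi_{i,k}\nu_{i,k}$, and for $i\ge1$,
$$
\hat p^i=\frac1{1-\alpha}\sum_{k=1}^i\pi_{i,k}\,\nu_{i,k}.\tag{6}
$$
We call $\nu_{i,k}$ the *cohort* of age $kt_0$. The *age distribution* is $\pi_i=\sum_k\pi_{i,k}\delta_{kt_0}$. It belongs to the weakly compact set $\mathcal M$ of probability measures $\pi$ on $[0,\infty]$ with $\pi(\{0\})\ge\alpha$.

**Limiting fitness.** Let $(G_s)_{s\in[0,\infty]}$ be a centered Gaussian process with covariance $\Lambda(\frac{s+s'}2)$, where $\Lambda(\infty)=0$. Proposition B.1 shows that it exists. Define
$$
L_s=e^{G_s-\Lambda(s)/2},\qquad L_\pi=\int L_s\,\pi(ds),\qquad F_\pi(s)=\mathbb E\Big[\frac{L_s}{L_\pi}\Big],\tag{7}
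$$
where the integral is taken in $L^2$. The next result shows that the Gaussian start changes the sizes of the cohorts while nearly preserving their shapes (proof in Appendix C.1).

**Theorem 3.1 (Reduction to ages).** *Under (A1)–(A4), the following hold for large $d$.*

1. *$\mathcal W_2^2(\nu_{i,k},p_{kt_0})\le2K\,D(\nu_{i,k}\|p_{kt_0})\le C/t_0$ for all $i\ge k\ge0$.*
2. *For each fixed $k$, $\ \sup_{i\ge k}\mathrm{TV}(\nu_{i,k},p_{kt_0})\to0$.*
3. *There are numbers $\epsilon_{i,k}$ with $\epsilon_d:=\sup_{i,k}|\epsilon_{i,k}|\to0$ such that*
$$
\pi_{i+1,k+1}=(1-\alpha)\,F_{\pi_i}(kt_0)\,e^{\epsilon_{i,k}}\,\pi_{i,k}.\tag{8}
$$

Taking $i=k=1$ in part 2 gives $\mathrm{TV}(\hat p^1,\mathcal U_{t_0}p)\to0$. Thus the initialization error of a model trained on real data vanishes, even when $p_T$ stays at positive distance from $\gamma$.

The effect appears in (8). If $\Lambda(0)>0$, then $F_\pi(s)$ is strictly increasing in $s$ (Proposition B.2). Older cohorts look more like the prior at time $T$, so the sampler reproduces them more often. Truncation keeps supplying older cohorts for this selection to act on.

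## 4 Spectral Threshold and Lifetime of the Collapse Distribution

While almost all the mass is young, a cohort of age $s$ has logarithmic growth rate
$$
r(s):=\log\big((1-\alpha)F_{\delta_0}(s)\big)=\Lambda(0)-\Lambda(s/2)-\log\tfrac1{1-\alpha}.\tag{9}
$$
We call the recursion *supercritical* if $r(\infty)>0$, that is, if
$$
\lim_{d\to\infty}\ (1-\alpha)\sum_{\mathbf n}e^{-|\mathbf n|T}c_{\mathbf n}^2>1,
\qquad\text{equivalently}\qquad
\lim_{d\to\infty}\chi^2(p_T\|\gamma)>\frac{\alpha}{1-\alpha}.\tag{10}
$$
In that case $r$ increases strictly from a negative to a positive value. Hence there is a unique $a^\star\in(0,\infty)$ with
$$
\int_0^{a^\star}r(s)\,ds=0.\tag{11}
$$
For $a\in[a^\star,\infty]$, let $x_a\in(0,1-\alpha)$ be the unique solution of
$$
(1-\alpha)\,\mathbb E\Big[\frac{L_a}{xL_a+(1-x)L_0}\Big]=1,\tag{12}
$$
and put $m_a=x_a/(1-\alpha)$ and $\alpha_a=\alpha/(1-x_a)$. Since $L_0/L_a$ is log-normal, (12) involves only a one-dimensional Gaussian integral. Its solvability is shown along with our main result (proof in Appendix C.2).

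**Theorem 4.1 (Threshold, lifetime and exit).** *Assume (A1)–(A4), and let $N=N(d)\to\infty$.*

1. ***Stability.*** *If (10) fails, then $\mathrm{TV}(\hat p^N,p_\infty^\star)\to0$, however fast $N$ grows.*
2. ***Metastability.*** *If (10) holds and $\limsup Nt_0<a^\star$, then $\mathrm{TV}(\hat p^N,p_\infty^\star)\to0$.*
3. ***Exit.*** *If (10) holds and $Nt_0\to a\in(a^\star,\infty]$, there are probability measures $\nu=\nu^{(d)}$ such that*
$$
\mathrm{TV}\big(\hat p^N,\ (1-m_a)\,p_\infty^\star[\alpha_a]+m_a\,\nu\big)\to0,\qquad
\mathcal W_2^2(\nu,p_a)=o(d),\qquad \mathrm{TV}(\nu,p_\infty^\star)\to1 .
$$
*Moreover, $\liminf_{a\downarrow a^\star}m_a>0$.*

Equation (11) has a direct meaning. The oldest cohort first shrinks, because fresh data dilute it. Once it is noisy enough it starts to grow, and at age $a^\star$ it has recovered its losses. Until then its mass is exponentially small in $1/t_0$, and the recursion appears to have converged.

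Within $o(1/t_0)$ generations of time $a^\star/t_0$, a positive fraction of the output is replaced by noisy data. This component continues to age and tends to $\gamma$. Its final mass $m_\infty$ depends only on $\alpha$ and $\Lambda(0)$. So although $p^\star_\infty$ approaches the data as $t_0\to0$, reducing $t_0$ within the range (A3) only postpones the transition.

**Example 4.2 (Product data).** Let $p=\rho^{\otimes d}$, where $\rho$ has a density bounded above and below on a compact interval. Let $J\ge1$ be the degree of its first nonzero Hermite moment $c_J$. Then
$$
\Lambda_d(s)=d\log\Big(1+\sum_{j\ge J}e^{-j(T+s)}c_j^2\Big).
$$
If $dc_J^2e^{-JT}\to\lambda$, then $\Lambda(s)=\lambda e^{-Js}$. The critical horizon and the lifetime are given by
$$
T_c=\frac1J\log\frac{d\,c_J^2}{\log\frac1{1-\alpha}},\qquad
\frac{1-e^{-Ja^\star/2}}{Ja^\star/2}=1-\frac1\lambda\log\frac1{1-\alpha}.
$$
The uniform laws on $[0,1]$, $[-1,1]$ and $[-\sqrt3,\sqrt3]$ have $J=1$, $2$ and $4$. Centering or standardizing these data therefore lowers the critical horizon but does not remove it.

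**Example 4.3 (Orders of magnitude).** For $p=\mathcal N(\boldsymbol\mu,\mathbf I_d)$ one has $\Lambda_d(s)=e^{-T-s}\|\boldsymbol\mu\|^2$. The noise schedule of [14] has $T\approx10$. With $d=3\cdot256^2$ and a mean of size $0.3$ per coordinate, $\Lambda_d(0)\approx0.8$. The corresponding critical fresh-data proportion is $1-e^{-\Lambda_d(0)}\approx0.55$.

**Remark 4.4.** Theorem 4.1 is consistent with the stability bound of [1, Section 5], which involves the one-step $\mathcal W_2$ errors along the realized trajectory. In the supercritical case of Example 4.2, the first such error is $o(\sqrt d)$, while the eventual distance from $p_\infty^\star$ is of order $\sqrt d$. The recursion therefore produces training distributions on which the same sampler makes errors of order $\sqrt d$.

## 5 Robustness Beyond the Regularity Conditions

In this section, $p$ is any probability measure, $d$ is fixed, and $0<t_0<T$ are arbitrary. The constant in (10) still constrains every equilibrium (proof in Appendix C.3).

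**Proposition 5.1 (Constraint on fixed points).** *If $\hat p$ is a fixed point of (2)–(3) and $q=\alpha p+(1-\alpha)\hat p$, then*
$$
\chi^2(\gamma\,\|\,\mathcal U_Tq)\le\frac\alpha{1-\alpha}.
$$

Under (A1)–(A4), both $\chi^2(\gamma\|p_T)$ and $\chi^2(p_T\|\gamma)$ tend to $e^{\Lambda(0)}-1$, by Proposition B.1. Thus the transition occurs exactly when the data asymptotically violate this constraint. Far beyond it, the long-run behavior can be determined with no assumption on the data (proof in Appendix C.4).

**Theorem 5.2 (Large leak).** *Let $\beta=\sqrt{\alpha/(1-\alpha)}\int\sqrt{\gamma\,p_T}$. Then*
$$
\limsup_{N\to\infty}\frac1N\sum_{i=1}^N\mathrm{TV}(\hat p^i,\gamma)\le\frac{8T}{t_0}\sqrt\beta .
$$

For example, fix $\alpha$, $T$ and $t_0$, and let $p=\rho^{\otimes d}$ with any $\rho\ne\mathcal N(0,1)$. The bound is then exponentially small in $d$.

## 6 Discussion and Future Work

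In the regime studied here, the collapse distribution of [1] is the long-run state of the Gaussian-initialized recursion precisely when $\alpha\ge1-e^{-\Lambda(0)}$. For smaller $\alpha$ it is a transient of length $a^\star/t_0$. Many generations of apparent convergence are therefore not evidence of stability. Stability can be restored by increasing either the horizon or the fresh-data proportion, and (10) says by how much.

**Future directions and limitations.** As in [1], the analysis is at the population level. Before the exit, the oldest cohort passes through a mass of $e^{-\Theta(1/t_0)}$, and a finite training set may lose it. The finite-sample lifetime is open. Condition (A1) excludes widely separated clusters, for which only Section 5 applies. We also do not treat deterministic samplers, learned scores, or the range $t_0\lesssim e^{-T}$.

## A Extended Background and Preliminary Results

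We use Gaussian concentration for Lipschitz functions and the following standard facts.

- **(F1)** If $\mu$ satisfies $\mathrm{LSI}(K)$ with $K\ge1$, then $\mathcal U_s\mu$ satisfies $\mathrm{LSI}(K_s)$ with $K_s=1+(K-1)e^{-s}\le K$. This follows from tensorization with the Gaussian inequality [13].
- **(F2)** If $\mu$ satisfies $\mathrm{LSI}(K)$, then $\mathcal W_2^2(\nu,\mu)\le2K\,\mathrm{KL}(\nu\|\mu)\le2K\,D(\nu\|\mu)$ [13, 15].
- **(F3)** For smooth $u\in L^1(\gamma)$ and real $b$, $\ \mathbb E_\gamma e^{b(u-\mathbb E_\gamma u)}\le\mathbb E_\gamma\exp(\frac{\pi^2b^2}8\|\nabla u\|^2)$ [16].
- **(F4)** Let $u\in C^2\cap L^4(\gamma)$ have variance $\sigma^2>0$ under $\gamma$. The total variation distance between its law and the normal law with the same mean and variance is at most $2\sqrt5\,\sigma^{-2}(\mathbb E_\gamma\|\nabla u\|^4)^{1/4}(\mathbb E_\gamma\|\nabla^2u\|_{\rm op}^4)^{1/4}$ [17, Theorem 2.2].

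The next statement is Gross's argument [18] with a moving reference measure. Related contraction estimates appear in [19].

**Proposition A.1 (Hypercontractivity along the flow).** *Let $\mu$ satisfy $\mathrm{LSI}(K)$, and put $\kappa_t=1+(e^t-1)/K\ge e^t/K$. For $b>0$, functions $g$, and probability measures $\nu\ll\mu$,*
$$
\|P_tg\|_{L^{1+\kappa_tb}(\mu)}\le\|g\|_{L^{1+b}(\mathcal U_t\mu)},\qquad
\Big\|\frac{d\,\mathcal U_t\nu}{d\,\mathcal U_t\mu}\Big\|_{L^{1+\kappa_tb}(\mathcal U_t\mu)}\le\Big\|\frac{d\nu}{d\mu}\Big\|_{L^{1+b}(\mu)}.\tag{13}
$$
*Consequently,*
$$
\mathrm{Var}_\mu(P_tg)\le\kappa_t^{-1}\mathrm{Var}_{\mathcal U_t\mu}(g),\qquad
D(\mathcal U_t\nu\|\mathcal U_t\mu)\le2Ke^{-t}D(\nu\|\mu).\tag{14}
$$

*Proof.* By density and positivity of $P_t$, we may take $g$ smooth, with bounded derivatives, and bounded between positive constants. Put $g_s=P_{t-s}g$ and $\mu_s=\mathcal U_s\mu$. Let $z(s)$ solve $z'=-(z-1)/K_s$ with $z(t)=1+b$. Since $\int_0^tds/K_s=\log\kappa_t$, we have $z(0)=1+\kappa_tb$. Differentiation gives
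$$
\Big(\int g_s^z\,d\mu_s\Big)\frac d{ds}\log\|g_s\|_{L^{z(s)}(\mu_s)}
=\frac{z'}{z^2}\,\mathrm{Ent}_{\mu_s}(g_s^z)+\frac{z-1}2\int g_s^{z-2}\|\nabla g_s\|^2d\mu_s .
$$
This is nonnegative by (F1), which proves the first inequality in (13). The second is its dual.

Applying the first inequality to $1+\varepsilon g$ for bounded $g$, and expanding to second order, gives the variance bound. For a probability density $h$, interpolation between $L^1$ and $L^2$ gives
$$
\|h\|_{1+1/\kappa}\le\|h\|_2^{2/(1+\kappa)}\qquad(\kappa\ge1).\tag{15}
$$
Taking $b=1/\kappa_t$ in the second inequality of (13) now gives the bound on $D$. ∎

## B Intermediate Results

Assume (A1)–(A4). We regard $\ell_s=p_{T+s}/\gamma$, with $\ell_\infty=1$, as random variables on $(\mathbb R^d,\gamma)$.

**Proposition B.1 (Log-normal limit of the leak).**

1. *$\mathbb E\,\ell_s\ell_{s'}=e^{\Lambda_d((s+s')/2)}$, and $\Lambda_d\to\Lambda$ uniformly on $[0,\infty]$. The function $\Lambda$ is continuous and nonincreasing. It is strictly decreasing if $\Lambda(0)>0$.*
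2. *For every real $b$, $\ \limsup_d\sup_{s\ge0}\mathbb E\,\ell_s^{\,b}<\infty$.*
3. *The finite-dimensional distributions of $(\ell_s)$ converge to those of $(L_s)$.*

*Proof.* (1) The Hermite coefficients of $\ell_s$ are $e^{-|\mathbf n|(T+s)/2}c_{\mathbf n}$, which gives the identity. By (4), $\Lambda_d$ is convex and nonincreasing on $[-1,\infty)$, with values in $[0,K]$. Hence it is $K$-Lipschitz on $[0,\infty)$. Also $\chi_d(s):=e^{\Lambda_d(s)}-1\le e^{K-s}$. This proves uniform convergence and continuity.

Hölder's inequality gives $\chi_d(0)^{1+s}\le\chi_d(-1)^s\chi_d(s)$. So $\Lambda(0)>0$ implies $\Lambda>0$ on $[0,\infty)$. A positive convex function that tends to zero is strictly decreasing.

(2) Let $u_s=\log\ell_s$ and $t=T+s$. Differentiating the Gaussian kernel twice gives
$$
\nabla^2u_s(\mathbf y)=\frac{e^{-t}}{(1-e^{-t})^2}\Big(\mathrm{Cov}(\mathbf X_0\mid\mathbf X_t=\mathbf y)-(1-e^{-t})\mathbf I_d\Big).
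$$
By (A2) and (A3), $\|\nabla^2u_s\|_{\rm op}\le Ce^{-T}\to0$.

By (A4), $\mathbb E\ell_s^2\le e^K$ and
$$
\mathbb E\|\nabla\ell_s\|^2=\sum_{\mathbf n}|\mathbf n|\,e^{-|\mathbf n|t}c_{\mathbf n}^2\le e^K .
$$
The Paley–Zygmund inequality gives $\gamma(\ell_s\ge\frac12)\ge e^{-K}/4$. Together with Markov's inequality, this shows that $\|\nabla u_s\|=\|\nabla\ell_s\|/\ell_s\le C$ with probability at least $e^{-K}/8$.

The function $\|\nabla u_s\|$ is $Ce^{-T}$-Lipschitz. Gaussian concentration therefore bounds its mean, and then bounds $\mathbb E\exp(b'\|\nabla u_s\|^2)$ for each fixed $b'$ and all large $d$, uniformly in $s$. By (F3), $\mathbb Ee^{b(u_s-\mathbb Eu_s)}$ is bounded. Since $\mathbb Ee^{u_s}=1$, the case $b=1$ gives $\mathbb Eu_s\ge-C$, and Jensen's inequality gives $\mathbb Eu_s\le0$. This proves (2).

(3) By (2), the vector $(u_{s_1},\dots,u_{s_j})$ has bounded exponential moments of every order. Take a subsequential limit in law. Each fixed linear combination of its coordinates has a gradient bounded in $L^4$ and a Hessian of operator norm $O(e^{-T})$. If the limiting variance of the combination is positive, (F4) shows that its limit is normal. Otherwise its limit is constant. So the limiting vector is Gaussian.

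By uniform integrability, $\mathbb E\ell_s=1$ and the identity in (1) pass to the limit. They force the means to be $-\Lambda(s)/2$ and the covariances to be $\Lambda(\frac{s+s'}2)$. ∎

For $\pi\in\mathcal M$, put $\ell_\pi=\int\ell_s\,\pi(ds)$ and $F^d_\pi(s)=\mathbb E[\ell_s/\ell_\pi]$.

**Proposition B.2 (Fitness).** *The function $F$ is positive and continuous on $\mathcal M\times[0,\infty]$, and $F^d\to F$ uniformly. Moreover, $F_{\delta_0}(s)=e^{\Lambda(0)-\Lambda(s/2)}$. If $\Lambda(0)>0$, then $F_\pi$ is strictly increasing for every $\pi\in\mathcal M$.*

*Proof.* We have $\ell_\pi\ge\alpha\ell_0$. By Cauchy–Schwarz and Proposition B.1(2),
$$
|F^d_\pi(s)-F^d_{\pi'}(s')|\le C\big(\|\ell_s-\ell_{s'}\|_2+\|\ell_\pi-\ell_{\pi'}\|_2\big).\tag{16}
$$
The same bound holds for $F$ and $L$. The map $s\mapsto L_s$ is continuous from $[0,\infty]$ to $L^2$, so $F$ is continuous.

Given $\varepsilon>0$, Proposition B.1(1) lets us round ages to a finite grid containing $0$, changing each $L_s$ and, for large $d$, each $\ell_s$ by at most $\varepsilon$ in $L^2$. By (16), this changes $F$ and $F^d$ by $O(\varepsilon)$. On the grid, $F^d\to F$ by Proposition B.1(2)–(3). The convergence is uniform in the weights, by (16). This proves uniform convergence.

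Weighting a Gaussian process by $L_s$ shifts each $G_{s'}$ by its covariance with $G_s$. Hence
$$
F_\pi(s)=\mathbb E\Big[\Big(\int e^{\Lambda((s+s')/2)}L_{s'}\,\pi(ds')\Big)^{-1}\Big],
$$
first for finitely supported $\pi$, and then for all $\pi\in\mathcal M$ by continuity. The formula for $F_{\delta_0}$ follows from $\mathbb EL_0^{-1}=e^{\Lambda(0)}$. Strict monotonicity follows from that of $\Lambda$ and from $\pi(\{0\})\ge\alpha$. ∎

## C Proofs

### C.1 Proof of Theorem 3.1

Write $s=kt_0$, $D_{i,k}=D(\nu_{i,k}\|p_s)$ and $v_{i,k}=\mathcal U_T\nu_{i,k}$. All estimates below are uniform in $i$ and $k$ unless $k$ is said to be fixed.

*(a) Size of the weights.* Since $q_i\ge\alpha p$, we have $g_i\le1/(\alpha\ell_0)$. Proposition B.1(2) gives
$$
\|g_i\|_{L^2(p_{T+s})}\le C.\tag{17}
$$
Put $\kappa=\sqrt{\kappa_{t_0}}$ and $\eta=\frac12-\frac1{1+\kappa}$, so that $\eta\sim t_0/(8K)$. By (A3), $1/\eta\le1+\kappa_{T-t_0}$ for large $d$. Applying (13) with $\mu=p_{s+t_0}$ and $b=1$ gives
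$$
\|w_i\|_{L^{1/\eta}(p_{s+t_0})}\le C.\tag{18}
$$

*(b) Shapes of the cohorts.* Let $h=d\nu_{i,k}/dp_s$ and $\tilde h=d\,\mathcal U_{t_0}\nu_{i,k}/dp_{s+t_0}$. By (13) with $b=1/\kappa$, and then (15),
$$
\|\tilde h\|_{1+\kappa}\le\|h\|_{1+1/\kappa}\le\|h\|_2^{1-2\eta}.
$$
The density of $\nu_{i+1,k+1}$ with respect to $p_{s+t_0}$ is $w_i\tilde h/Z_{i,k}$. Since $\frac12=\eta+\frac1{1+\kappa}$, Hölder's inequality and (18) give
$$
D_{i+1,k+1}\le(1-2\eta)D_{i,k}+C-2\log Z_{i,k}.\tag{19}
$$

We next bound $Z_{i,k}=\int\gamma\,v_{i,k}/\mathcal U_Tq_i$ from below. Two applications of Cauchy–Schwarz give
$$
\sqrt{Z_{i,k}}\ge\int\sqrt{\gamma\,v_{i,k}}\ge\mathbb E\sqrt{\ell_s}-\sqrt{\chi^2(v_{i,k}\|p_{T+s})}.
$$
Hölder's inequality gives $\mathbb E\sqrt{\ell_s}\ge(\mathbb E\ell_s^2)^{-1/2}\ge e^{-K/2}$. By (14), there is therefore $c_0=c_0(K)>0$ such that $D_{i,k}\le c_0e^T$ implies $Z_{i,k}\ge e^{-K}/4$. In that case (19) becomes
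$$
D_{i+1,k+1}\le(1-2\eta)D_{i,k}+C_0 .
$$
By (A3), $C_0/(2\eta)\le c_0e^T$ for large $d$. Since $D_{i,0}=0$, induction on $k$ gives $D_{i,k}\le C_0/(2\eta)$ for all $i,k$. With (F2), this proves part 1.

*(c) Sizes of the cohorts.* By part 1, (14) and (A3),
$$
\sup_{i,k}\chi^2(v_{i,k}\|p_{T+s})\to0.\tag{20}
$$
Together with (17), this gives
$$
Z_{i,k}=\int g_i\,dv_{i,k}=\mathbb E[\ell_s\,g_i]+o(1).\tag{21}
$$
Averaging over cohorts, (20) also gives $\mathbb E|g_i^{-1}-\ell_{\pi_i}|\to0$. Both $g_i^{-1}$ and $\ell_{\pi_i}$ are at least $\alpha\ell_0$, so
$$
|g_i-\ell_{\pi_i}^{-1}|\le(\alpha\ell_0)^{-3/2}\,|g_i^{-1}-\ell_{\pi_i}|^{1/2}.
$$
By Cauchy–Schwarz and Proposition B.1(2), $Z_{i,k}=F^d_{\pi_i}(s)+o(1)$. Part 3 follows from Proposition B.2, because $F$ is bounded away from zero on a compact set.

*(d) Young cohorts.* We prove part 2 by induction on $k$. The case $k=0$ is trivial. Under $p_{s+t_0}$, the weight $w_i$ has mean $\mathbb E[\ell_sg_i]$. Its variance is $O(e^{-T})$, by (14) and (17). So (21) shows that $w_i/Z_{i,k}\to1$ in $p_{s+t_0}$-probability. By the induction hypothesis, the same holds under $\mathcal U_{t_0}\nu_{i,k}$. Therefore
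$$
\mathrm{TV}(\nu_{i+1,k+1},\mathcal U_{t_0}\nu_{i,k})=\int\big(1-w_i/Z_{i,k}\big)_+\,d\,\mathcal U_{t_0}\nu_{i,k}\to0,
$$
which completes the induction. ∎

### C.2 Proof of Theorem 4.1

Put $R_\pi(s)=\log((1-\alpha)F_\pi(s))$, and define $\Phi:\mathcal M\to\mathcal M$ by
$$
\Phi\pi=\alpha\delta_0+(1-\alpha)F_\pi\cdot\pi .
$$
By (8), continuity of $F$, and $t_0\to0$, the convergence $\pi_N\to\pi$ implies $\pi_{N+1}\to\Phi\pi$. By compactness we obtain the following principle.

$(\ast)$ *If $N\to\infty$ and $j$ is fixed, every limit point of $\pi_N$ is the image under $\Phi^j$ of a limit point of $\pi_{N-j}$.*

*(a) The case where (10) fails.* Let $x(\pi)=1-\pi(\{0\})$ and $b=\alpha/(1-\alpha)$. Here $e^{\Lambda(0)}\le1+b$, so Jensen's inequality gives
$$
F_\pi(0)\ge\frac1{\mathbb E[L_\pi/L_0]}=\Big(\int e^{\Lambda(0)-\Lambda(s/2)}\pi(ds)\Big)^{-1}\ge\frac1{1+b\,x(\pi)}.
$$
Consequently,
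$$
x(\Phi\pi)=(1-\alpha)\big(1-(1-x(\pi))F_\pi(0)\big)\le\frac{x(\pi)}{1+b\,x(\pi)}.
$$
Iterating gives $x(\Phi^j\pi)\le1/(bj)$ for every $\pi\in\mathcal M$. By $(\ast)$, $\pi_N\to\delta_0$.

In (b)–(d) we assume (10). The average $\bar r(a)=a^{-1}\int_0^ar$, with $\bar r(0)=r(0)$, is strictly increasing. It vanishes at $a^\star$, and $r(a^\star)>0$.

*(b) Before the exit.* Fix $\varepsilon>0$ so small that $A=a^\star-\varepsilon$ satisfies $A>0$ and $r(A)>0$. Choose $\zeta>0$ with
$$
3\zeta<\min\{-\bar r(A),\ \bar r(a^\star+\varepsilon),\ r(A)\}.
$$
Let $V(\pi)=\int\min(s,1)\,\pi(ds)$. By continuity, there is $\delta>0$ such that $V(\pi)\le\delta$ implies $\sup_s|R_\pi(s)-r(s)|\le\zeta$. Take $d$ so large that $\epsilon_d\le\zeta$. Define
$$
i_0=\inf\{i:V(\pi_i)>\delta\},\qquad S_i=\pi_i([A,\infty]).
$$
Constants may now depend on $\varepsilon$.

Since $r$ is increasing, with total increase $\Lambda(0)$,
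$$
k\,\bar r(kt_0)-\Lambda(0)\le\sum_{j<k}r(jt_0)\le k\,\bar r(kt_0).
$$
Multiplying (8) along a cohort gives, for $i\le i_0$,
$$
\pi_{i,k}\le e^{-\zeta k}\quad\text{if }kt_0\le A,\qquad\qquad
\pi_{i,i}\ge e^{\,i(\bar r(it_0)-2\zeta)-\Lambda(0)}.\tag{22}
$$
For large $d$, the second bound would exceed one at $i=\lceil(a^\star+\varepsilon)/t_0\rceil$. Hence $i_0t_0\le a^\star+\varepsilon$.

The first bound gives $V(\pi_i)\le S_i+Ct_0$ for $i\le i_0$. So $S_{i_0}\ge\delta/2$, and in particular $i_0t_0\ge A$. When $it_0<A$ we have $S_i=0$, and so $V(\pi_i)\le Ct_0$. Since $\varepsilon$ is arbitrary, $\pi_N\to\delta_0$ whenever $\limsup Nt_0<a^\star$.

*(c) The old cohorts persist and suppress their successors.* Call a cohort *late* if at generation $i_0$ it has age less than $A$ or is not yet born. Let $s_0=\frac\delta2\exp(-1-\sup|R|)$, and fix $B\ge A$. We claim that, for some $c=c(\varepsilon,B)>0$, all large $d$, and all $i\ge i_0$,
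$$
S_i\ge s_0,\qquad\qquad \pi_{i,k}\le s_0^{-1}e^{-ck}\quad\text{for every late cohort with }kt_0\le B.\tag{23}
$$
By Proposition B.2 and compactness,
$$
c_1=\inf\{R_\pi(s')-R_\pi(s):\ \pi\in\mathcal M,\ 0\le s\le B,\ s'\ge s+A/2\}>0 .
$$

Suppose that $S_j\ge s_0$ for $i_0\le j\le i$. This holds when $i=i_0$. Consider a late cohort of age $kt_0\le B$ at generation $i$. Let $j=\max(i_0,i-k)$, and let $k_0=k-(i-j)$ be its index at generation $j$. Then $k_0t_0<A$. Also $\pi_{j,k_0}\le e^{-\zeta k_0}$, either by (22) or because $k_0=0$.

Every cohort counted in $S_j$ is older than this one. At each of the next $k-k_0$ steps, its logarithmic growth rate exceeds that of our cohort by at least
$$
\theta=c_1\mathbf 1\{k_0t_0\le A/2\}-2\epsilon_d .
$$
The total mass of those older cohorts at generation $i$ is at most one. Thus
$$
1\ge S_j\,\frac{\pi_{i,k}}{\pi_{j,k_0}}\,e^{\theta(k-k_0)},
\qquad\text{so}\qquad
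\pi_{i,k}\le s_0^{-1}e^{-\zeta k_0-\theta(k-k_0)}.
$$
If $k_0t_0\le A/2$, then $\theta\ge c_1/2$ for large $d$. Otherwise $k_0\ge kA/(2B)$ and $\theta=-2\epsilon_d\to0$. In both cases the second assertion of (23) holds at generation $i$, with $c=\min\{c_1/2,\ \zeta A/(4B)\}$.

All cohorts of age less than $A$ at generation $i$ are late. Hence $V(\pi_i)\le S_i+Ct_0$, with $C$ independent of $i$. There are two cases.

- If $S_i\ge\delta/2$, then (8) gives $S_{i+1}\ge s_0$.
- If $S_i<\delta/2$, then $V(\pi_i)\le\delta$ for large $d$. Each cohort counted in $S_i$ then has logarithmic growth rate at least $r(A)-2\zeta>0$. So $S_{i+1}\ge S_i\ge s_0$.

None of the largeness conditions on $d$ depends on $i$. This proves (23) by induction.

*(d) The age distribution after the exit.* Let $Nt_0\to a\in(a^\star,\infty]$, and take $\varepsilon<a-a^\star$. At generation $N$, a cohort that is not late has age at least $A+(N-i_0)t_0\ge Nt_0-2\varepsilon$. All ages are at most $Nt_0$. By (23), a limit point of $\pi_N$ gives no mass to $(0,\min(B,a-2\varepsilon))$ or to $(a,\infty]$.

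Since $\varepsilon$ and $B$ are arbitrary, every limit point has the form $(1-x)\delta_0+x\delta_a$. Using (23) for one fixed $\varepsilon$ shows that $x\ge s_0>0$. The same conclusions hold for $\pi_{N-j}$, for each fixed $j$.

On these two-point measures, $\Phi$ acts on $x$ by
$$
\psi_a(x)=(1-\alpha)\,\mathbb E\Big[\frac{xL_a}{xL_a+(1-x)L_0}\Big],
$$
which is continuous and increasing on $[0,1]$. For $a\ge a^\star$, the ratio $\psi_a(x)/x$ is convex. It tends to $e^{r(a)}>1$ at $x=0$ and equals $1-\alpha$ at $x=1$. It therefore crosses $1$ exactly once, at a point $x_a$, and $x_a=\psi_a(x_a)<1-\alpha$. This solves (12).

We have $\psi_a(x)>x$ on $(0,x_a)$ and $\psi_a(x)<x$ on $(x_a,1]$. By monotonicity, the intervals $\psi_a^j([s_0,1])$ converge to $\{x_a\}$. By $(\ast)$,
$$
\pi_N\to(1-x_a)\delta_0+x_a\delta_a .
$$
Finally, fix $x>0$ with $\psi_{a^\star}(x)>x$. By continuity, $\psi_a(x)>x$ for $a$ near $a^\star$. Hence $\liminf_{a\downarrow a^\star}m_a>0$.

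*(e) From ages to distributions.* In all three cases of the theorem, and for each fixed $j$, $\pi_{N-j}$ converges to a fixed point $\pi$ of $\Phi$. Its mass at $0$ is $1-x$, where $x=0$ in cases 1 and 2 and $x=x_a$ in case 3. Put $\alpha'=\alpha/(1-x)$ and $m=x/(1-\alpha)$.

The fixed-point equation at age $0$ reads $(1-\alpha)F_\pi(0)=1-\alpha'$. By (8), for each fixed $k\ge1$,
$$
\frac{\pi_{N,k}}{1-\alpha}\to\frac{\alpha(1-\alpha')^k}{1-\alpha}=(1-m)\,\alpha'(1-\alpha')^{k-1}.
$$
These limits sum to $1-m$. In case 3, let $\omega$ be the part of the sum (6) with $kt_0\ge a^\star/2$. In the other cases let $\omega=0$. The mass of $\omega$ tends to $m$. Scheffé's lemma and Theorem 3.1(2) show that
$$
\hat p^N-\omega-(1-m)\,p_\infty^\star[\alpha']\to0
$$
in total variation norm. This proves cases 1 and 2. It also proves the first assertion of case 3, with $\nu=\omega/\omega(\mathbb R^d)$.

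For the second assertion, convexity of KL and the formula for KL between Gaussians give
$$
\mathrm{KL}(p_T\|\gamma)\le\frac{\mathcal W_2^2(p,\gamma)}{2(e^T-1)}\le Cde^{-T}.
$$
The left side tends to $\Lambda(0)/2>0$, by Proposition B.1. So $e^T=O(d)$, and (A3) gives $1/t_0=o(d)$. Using the same data point and the same noise for both laws,
$$
d^{-1}\mathcal W_2^2(p_s,p_a)\le K\big(e^{-s/2}-e^{-a/2}\big)^2+\big(\sqrt{1-e^{-s}}-\sqrt{1-e^{-a}}\big)^2 .
$$
The ages in $\nu$ concentrate at $a$. Theorem 3.1(1) and convexity of $\mathcal W_2^2$ under mixtures now give $\mathcal W_2^2(\nu,p_a)=o(d)$.

For the third assertion, let $\mu$ be either $\nu_{i,k}$ or $p_{kt_0}$. Uniformly over these choices and over measurable $0\le\varphi\le1$,
$$
\big\|\mathcal U_T(\varphi\mu)-\mu(\varphi)\,p_{T+kt_0}\big\|_{L^1}\to0,\tag{24}
$$
where $\mu(\varphi)=\int\varphi\,d\mu$. This is immediate if $\mu(\varphi)\le t_0$. Otherwise $\varphi\mu/\mu(\varphi)$ has Rényi divergence at most $C/t_0+2\log(1/t_0)=o(e^T)$ from $p_{kt_0}$, and (14) applies.

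Write $\min(\nu,p^\star_\infty)=\varphi\nu=\varphi'p_\infty^\star$, and let $z$ be its mass. Apply (24) to the components of both mixtures. Their ages concentrate at $a$ and at $0$, respectively. By Proposition B.1(1), the image of this measure under $\mathcal U_T$ is therefore within $o(1)$, in $L^1$, of both $z\,p_{T+a}$ and $z\,p_T$. But $\|p_{T+a}-p_T\|_{L^1}\to\mathbb E|L_a-L_0|>0$. Hence $z\to0$, that is, $\mathrm{TV}(\nu,p^\star_\infty)\to1$. ∎

### C.3 Proof of Proposition 5.1

We use Schur's test. Let $w$ be the weight in (3) at the fixed point. The density $h=d\hat p/d\gamma$ is positive and satisfies $h\ge(1-\alpha)\,w\,P_{t_0}h$. For $M>0$, put $\varphi=\min\{(1-\alpha)w,M\}$. Let $(\mathbf X,\mathbf X')$ be the stationary OU process at times $0$ and $t_0$, which is an exchangeable pair. Then
$$
\Big(\int\varphi\,d\gamma\Big)^2\le\|P_{t_0/2}\varphi\|^2_{L^2(\gamma)}
=\mathbb E[\varphi(\mathbf X)\varphi(\mathbf X')]
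\le\mathbb E\Big[\varphi(\mathbf X)^2\frac{h(\mathbf X')}{h(\mathbf X)}\Big]
=\int\varphi^2\frac{P_{t_0}h}{h}\,d\gamma\le\int\varphi\,d\gamma .
$$
The second inequality uses the arithmetic–geometric mean inequality and exchangeability. Letting $M\to\infty$ gives $(1-\alpha)\int w\,d\gamma\le1$. By invariance of $\gamma$, $\int w\,d\gamma=1+\chi^2(\gamma\|\mathcal U_Tq)$. ∎

### C.4 Proof of Theorem 5.2

We may assume $\beta\le1$. Put $u=\frac\alpha{1-\alpha}p_T$, $v_i=\mathcal U_T\hat p^i$ and $e_i=\mathrm{TV}(v_i,\gamma)$. Then $\mathcal U_Tq_i=(1-\alpha)(u+v_i)$ and $\beta=\int\sqrt{\gamma u}$.

*(a) The terminal marginals are close to $\gamma$ on average.* We adapt the telescoping argument for EM [20]. For any probability measure $q$ and any $t>0$, $|\log\mathcal U_tq|$ grows at most quadratically, so $\mathrm{KL}(\gamma\|\mathcal U_tq)<\infty$. Jensen's inequality gives $\log w_i\ge P_{T-t_0}\log g_i$. Hence
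$$
\mathrm{KL}(\gamma\|\hat p^{i+1})\le\mathrm{KL}(\gamma\|\mathcal U_{t_0}q_i)-\mathrm{KL}(\gamma\|\mathcal U_Tq_i)<\infty .
$$
Data processing and $q_i\ge(1-\alpha)\hat p^i$ give $\mathrm{KL}(\gamma\|\mathcal U_{t_0}q_i)\le\log\frac1{1-\alpha}+\mathrm{KL}(\gamma\|\hat p^i)$. Therefore, for $i\ge1$,
$$
\mathrm{KL}(\gamma\|\hat p^i)-\mathrm{KL}(\gamma\|\hat p^{i+1})\ge\int\gamma\log\frac\gamma{u+v_i}\ge2-2\int\sqrt{\gamma v_i}-2\beta\ge e_i^2-2\beta .
$$
Here we used $\log z\ge2(1-z^{-1/2})$ and the Hellinger bound on total variation. Summing over $i$ and applying Cauchy–Schwarz,
$$
\limsup_{N\to\infty}\frac1N\sum_{i=1}^Ne_i\le\sqrt{2\beta}.\tag{25}
$$

*(b) The sampler nearly ignores the fresh data.* By (3), $\hat p^{i+1}\ge P_{T-t_0}\big(\frac\gamma{u+v_i}\big)\cdot\mathcal U_{t_0}\hat p^i$. Jensen's inequality gives
$$
\mathrm{TV}(\hat p^{i+1},\mathcal U_{t_0}\hat p^i)\le\int v_i\Big(1-\frac\gamma{u+v_i}\Big)_+ .
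$$
The integrand vanishes unless $u+v_i>\gamma$. On that set it equals $v_i-\gamma+\frac{\gamma u}{u+v_i}$, which is at most $(v_i-\gamma)_++\min(\gamma,u)$. So the integral is at most $e_i+\beta$.

*(c) Conclusion.* Let $k=\lceil T/t_0\rceil$. Since $\mathcal U_t$ fixes $\gamma$ and does not increase total variation,
$$
\mathrm{TV}(\hat p^{i+k},\gamma)\le\mathrm{TV}(\mathcal U_{kt_0}\hat p^i,\gamma)+\sum_{j=0}^{k-1}(e_{i+j}+\beta)\le e_i+\sum_{j=0}^{k-1}(e_{i+j}+\beta).
$$
By (25), the upper limit of the averages is at most $(k+1)\sqrt{2\beta}+k\beta$. Since $k+1\le3T/t_0$ and $\beta\le1$, this is at most $8(T/t_0)\sqrt\beta$. ∎
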